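\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\X{\mathbf{x}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\Large Homeostasis without symmetry in jackknife-plus prediction:\\ a tale of data order, memory and the sign of a permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Proposition 1 of Xie and Zheng \cite{XZ} gives the jackknife-plus interval coverage $1-2\alpha$ for IID data under any learning model, right or wrong, provided that the model is fitted symmetrically. Here we remove the symmetry requirement without changing the procedure. There are three findings.
\begin{itemize}
\item If one algorithm is run on each leave-one-out list, it may depend on the order of the list in any way. The worst-case coverage can be found exactly at each sample size.
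\item If the fits also use the original positions of the observations, for instance through weights or step sizes, the coverage is at least $1-2\alpha-o(1)$ whenever the learner carries $o(n)$ bits of memory through the ordered data. No condition on the population, the model or the stability of the fit is needed. This is our main result.
\item The threshold $o(n)$ is sharp. With $n$ bits, the coverage for IID data can be $1/2$ or less at every level for which the interval is bounded.
\end{itemize}

\section{Introduction}

Xie and Zheng \cite{XZ} use the term \emph{homeostasis} for the ability of a conformal interval to stay valid under a wrong learning model. Their validity result is a signed-residual version of the theorem of Barber, Cand\`es, Ramdas and Tibshirani \cite{B21}. Both require the fitted model to be unaffected by reordering the training data. Many fitting methods do not have this property. Two familiar cases are least squares with weights that favor recent observations, and stochastic gradient descent run through the data in stored order.

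The closest earlier results are the following. Gasparin \cite{G26} strengthens the $1-2\alpha$ bound to a convex-order bound on the jackknife-plus $p$-value, still assuming symmetry. Barber et al.\ \cite{B23} let the algorithm see a tag attached to each position. They obtain $1-2\alpha$ for exchangeable data after modifying the procedure by a random swap with the position of the test point. Cheng, Liang and Barber \cite{CLB} treat a sequential procedure, in which each observation is compared with the test point using only the preceding observations. None of these results covers the unmodified interval for a general non-symmetric learner.

We show that the unmodified interval can fail badly even for IID data, and we identify what a failure requires. The event of miscoverage must be correlated with the sign of the permutation formed by a positive fraction of the observations. A learner with sublinear memory cannot create enough correlation of this kind, whereas a learner with linear memory can.

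Section 2 states the results, Section 3 applies them to linear and neural network models, and Section 4 concludes. All proofs are in the Supplementary.

\section{Prediction, data order and learning models}

Let $Z_i=(\X_i,y_i)$, $i=1,\ldots,n$, be the training data, with $n\ge2$. Let $Z_{n+1}=(\X_{new},y_{new})$ be the test point. A \emph{learner} is a collection of measurable maps ${\cal A}_1,\ldots,{\cal A}_n$ that produce the leave-one-out regression functions
\[
\hat\mu_{-i}={\cal A}_i(Z_1,\ldots,Z_{i-1},Z_{i+1},\ldots,Z_n).
\]
These maps need not be symmetric. Random seeds independent of the data are allowed by conditioning, provided the stated hypotheses hold for each value of the seed.

\subsection{The jackknife-plus predictive interval}

For $\alpha\in(0,1)$, put $\ell=\lfloor\alpha(n+1)/2\rfloor$ and
\begin{equation}\label{eq:C}
V_i=\hat\mu_{-i}(\X_{new})+y_i-\hat\mu_{-i}(\X_i),\qquad
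C_\alpha=\big[V_{(\ell)},\,V_{(n+1-\ell)}\big].
\end{equation}
Here $V_{(1)}\le\cdots\le V_{(n)}$, and $C_\alpha=\mathbb R$ if $\ell=0$. Thus $y_{new}\notin C_\alpha$ exactly when
\begin{equation}\label{eq:miss}
\#\{i:V_i\le y_{new}\}\le\ell-1\quad\text{or}\quad\#\{i:V_i\ge y_{new}\}\le\ell-1 .
\end{equation}
This is the interval of \cite{XZ}, with quantiles rounded as in \cite{B21}. The rounding moves each endpoint by at most one order statistic. It is needed for a finite-sample guarantee: with a constant learner and continuous responses, even $[V_{(1)},V_{(n)}]$ misses with probability $2/(n+1)$.

\subsection{Validity when the learner uses order but not position}

Call a learner \emph{position-blind} if ${\cal A}_1=\cdots={\cal A}_n$. An observation is deleted, the gap is closed, and the same algorithm is run on the shorter list.

\begin{prop}\label{P1}
Suppose $Z_1,\ldots,Z_{n+1}$ are exchangeable and $\ell\ge1$. For every position-blind learner, symmetric or not,
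\[
\PP(y_{new}\in C_\alpha)\ \ge\ 1-\frac{4\ell-2}{n+1}\ \ge\ 1-2\alpha+\frac{2}{n+1}.
\]
Whenever $4\ell-2\le n+1$, the first inequality is an equality for some IID population and some symmetric learner.
\end{prop}

The inequality uses the tournament count of \cite{B21}. Our only addition to it is the observation that the count needs no symmetry. The equality requires a construction. The IID example in \cite[Theorem 2]{B21}, which concerns absolute residuals, comes within $6\sqrt{(\log n)/n}$ of $1-2\alpha$. Ours leaves no gap.

\subsection{Validity vs memory when the learner uses position}

Suppose now that each observation keeps its weight, step size or time stamp when another one is deleted. Then ${\cal A}_i$ depends on $i$, and the tournament count no longer applies. We measure the use that such a learner makes of the ordering as follows.

Let $E_i$ be the unordered collection (multiset) of the observations $Z_j$ with $j\le n$ and $j\ne i$. A learner has \emph{order memory at most $b$} if each $\hat\mu_{-i}$ can be computed in $P$ passes with a register of $s$ bits, where $Ps\le b$, in this way:
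\begin{itemize}
\item The initial content of the register is a function of $(i,E_i)$.
\item Each pass visits $j=1,\ldots,n$ in turn, skipping $i$. At step $j$ of pass $t$, the new content is a function of the old content and of $(i,E_i,t,j,Z_j)$.
\item The fit $\hat\mu_{-i}$ is a function of the final content and of $(i,E_i)$.
\end{itemize}
All these functions are arbitrary, and access to the unordered data is free. Hence a symmetric learner has order memory zero, however large its model is. At the other extreme, $n\lceil\log_2n\rceil$ bits suffice for every learner.

\begin{prop}[Main result]\label{P2}
Suppose $Z_1,\ldots,Z_{n+1}$ are exchangeable and the learner has order memory at most $b$, where $1\le b\le n$. For every $\alpha\in(0,1)$,
\[
\PP(y_{new}\in C_\alpha)\ \ge\ 1-2\alpha-C\Big(\frac{b}{\alpha n}\log\frac{en}{b}\Big)^{1/3},
\]
where $C$ is an absolute constant. One may take $C=4000$.
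\end{prop}

Some restriction on the learner is unavoidable. Write $H(\gamma)=-\gamma\log_2\gamma-(1-\gamma)\log_2(1-\gamma)$.

\begin{prop}\label{P3}
There is a population such that, for IID data from it, the following hold.
\begin{enumerate}
\item[(a)] For every $n$, some learner with order memory at most $n$ has $\PP(y_{new}\in C_\alpha)\le1/2$ for all $\alpha\in[2/(n+1),1)$. Its maps ${\cal A}_i$ depend on $i$ only through the parity of $i$.
\item[(b)] For fixed $\alpha\in(0,1)$, $\gamma\in(0,1/2)$ and $0<c<\min\{2\alpha/(1-\gamma),\,1/2\}$, there are learners with order memory at most $nH(\gamma)+2$ such that $\limsup_{n\to\infty}\PP(y_{new}\in C_\alpha)\le1-c$.
\end{enumerate}
\end{prop}

By part (a), two algorithms that each satisfy Proposition~\ref{P1} can reduce the coverage to $1/2$ when they are used in alternation. Part (a) also shows that the random swap of \cite{B23} cannot simply be omitted, even for IID data.

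Together, the three propositions give a sharp threshold. Let $c_n(\alpha,b)$ be the infimum of the coverage over all IID populations and all learners with order memory at most $b$. For each fixed $\alpha\in(0,1/4)$,
\begin{equation}\label{eq:threshold}
c_n(\alpha,b_n)\to1-2\alpha\quad\text{if and only if}\quad b_n/n\to0 .
\end{equation}
Indeed, if $b_n/n\to0$, Proposition~\ref{P2} gives the lower bound on the limit and the example in Proposition~\ref{P1} gives the upper bound. If $b_n\ge\beta n$ along a subsequence for some $\beta>0$, apply Proposition~\ref{P3}(b) with $H(\gamma)<\beta$ and $c>2\alpha$.

\section{Case studies: non-symmetric fitting of specific models}

In this section $\alpha$ is fixed and the data are exchangeable. The learning model need not bear any relation to the population.

\subsection{Prediction with a weighted linear model}

\begin{example}
Give position $j$ a fixed weight $t_j$, and fit $p$ covariates by weighted least squares. The sums $\sum_{j\ne i}t_j\X_j\X_j^T$ and $\sum_{j\ne i}t_j\X_jy_j$ can be accumulated in one pass. When this is done in $w$-bit arithmetic, the order memory is at most $wp(p+3)/2$. The interval so computed has coverage at least $1-2\alpha-o(1)$ if $wp^2=o(n)$. This holds uniformly over the weights and the population, with no assumption on moments or on the conditioning of the design.
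\end{example}

\subsection{Prediction with a neural network model}

\begin{example}
Train a network for $P$ epochs in stored order, with step sizes attached to the positions. Suppose the parameters and the optimizer state occupy $s$ bits. The coverage is at least $1-2\alpha-o(1)$ if $Ps=o(n)$, whether or not the training converges. Symmetric preprocessing or pretraining does not count toward $s$.
\end{example}

\begin{example}\label{ex:batch}
For a large network, $s$ may exceed $n$. The first lemma in our proof still gives a bound if the positions are divided into $K<n$ fixed batches. Suppose every fit is the same function of the unordered collection of retained pairs (observation, batch label). Then, for $\ell\ge1$ and with no limit on memory,
\[
\PP(y_{new}\notin C_\alpha)\le\frac{2(2\ell-2+K)}{n+K}\le2\alpha+\frac{2K}{n}.
\]
We include this only as an illustration. A similar bound follows by applying \cite{G26} within each batch and averaging.
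\end{example}

\section{Conclusion}

The validity of the jackknife-plus under a wrong model needs much less than symmetric fitting. Dependence on order alone costs nothing. Dependence on position costs nothing asymptotically, in the worst case, exactly when the order memory is sublinear.

The constant in Proposition~\ref{P2} is too large for numerical use. We also do not know the best exponent. With $\beta=b/n$ small and $\alpha<1/4$ fixed, our bounds place the limiting worst-case loss of coverage between the orders $\beta/\log(1/\beta)$ and $\{\beta\log(1/\beta)\}^{1/3}$. Finally, as in \cite{XZ}, the guarantees are marginal and do not apply to a fixed test covariate.

\section*{Supplementary: Proof of Propositions 1, 2 and 3}

Throughout, $N=n+1$ and $[k]=\{1,\ldots,k\}$. In upper bounds we treat only the first event in \eqref{eq:miss}. The second is handled by reversing the signs of the residuals.

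\subsection*{S.1 \, Proof of Proposition 1}

{\bf The inequality.} For distinct $i,j\in[N]$, let $\hat\mu_{ij}=\hat\mu_{ji}$ be the fit to the list $Z_1,\ldots,Z_N$ with entries $i$ and $j$ deleted. Put
\[
R_{ij}=y_i-\hat\mu_{ij}(\X_i),\qquad W_j=\#\{i\ne j:R_{ij}\le R_{ji}\}.
\]
Then $W_N=\#\{i:V_i\le y_{new}\}$. Moreover, $W_j$ is the same function of $(Z_1,\ldots,Z_{j-1},Z_{j+1},\ldots,Z_N,Z_j)$ as $W_N$ is of $(Z_1,\ldots,Z_N)$. By exchangeability, all the $W_j$ have the same law.

Suppose $t\ge1$ indices satisfy $W_j\le\ell-1$. Each pair of them contributes at least one to the sum of their counts. Hence $t(t-1)/2\le t(\ell-1)$, that is, $t\le2\ell-1$. It follows that $\PP(W_N\le\ell-1)\le(2\ell-1)/N$. Add the two tails and use $4\ell\le2\alpha N$.

\medskip\noindent{\bf The equality.} Let $x$ be uniform on $(0,1)$ and let $y=0$. We specify the residual function $r=-\hat\mu$. For $\ell=1$, take $r(x)=x$.

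Otherwise put $s=\ell-1$. Let $v_1<\cdots<v_{n-1}$ be the sorted covariates given to the algorithm, and let $g(x)=\#\{j:v_j<x\}$. Our assumption gives $2s<n-2s$. Define
\[
r(x)=(-1)^{g(x)}\min\{g(x)+x,\ 2s-g(x)-x\}-s-1\qquad\text{for }x<v_{2s}.
\]
These values are negative. On $[v_{2s},v_{n-2s}]$, put $r(x)=x$. For $x>v_{n-2s}$, put $r(x)=1-\tilde r(1-x)>1$, where $\tilde r$ is given by the displayed formula for the reflected covariates $1-v_j$. This learner is symmetric.

Label the $N$ points by the ranks of their covariates. Say that one point \emph{beats} another if it has the larger residual when both are left out. Two left-out points both lie below $v_{2s}$ exactly when both ranks are at most $2s+1$, and the same holds at the top by reflection. For every other pair, the higher rank wins.

For ranks $i<j\le2s+1$, we have $g(x_i)=i-1$ and $g(x_j)=j-2$. If $i+j\le2s+1$, the minimum in the formula is larger for $j$. If $i+j\ge2s+3$, it is larger for $i$. If $i+j=2s+2$, the two signs $(-1)^g$ are opposite. Therefore
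\[
i+j\le2s+2:\ \ j\text{ wins iff $j$ is even};\qquad i+j\ge2s+2:\ \ i\text{ wins iff $i$ is odd}.
\]
Fix $t\le2s+1$ and put $d=\min(t,2s+2-t)$. By these rules, rank $t$ beats every member of one of the sets $\{1,\ldots,d-1\}$ and $\{2s+3-d,\ldots,2s+1\}$, and no member of the other. Its remaining $2(s+1-d)$ opponents in $[2s+1]$ have consecutive ranks, and it beats every second one. So it has exactly $(d-1)+(s+1-d)=\ell-1$ wins.

The interval therefore misses whenever the test point is among the $2\ell-1$ lowest points. By reflection, it also misses when the test point is among the $2\ell-1$ highest. These disjoint events have total probability $(4\ell-2)/N$. \qed

\subsection*{S.2 \, Proof of Proposition 2}

By exchangeability, it suffices to fix values $z_1,\ldots,z_N$ and take $Z_j=z_{\sigma(j)}$, with $\sigma$ uniform on the symmetric group $\mathfrak S_N$. For functions of $\sigma$, we use the inner product $\EE(ff')$ and write $(T_\pi f)(\sigma)=f(\sigma\pi)$. Let $T_i$ correspond to the transposition of $i$ and $N$. For $S\subset[n]$, let
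\[
A_S=\frac1{|S|!}\sum_{\pi\in\mathfrak S(S)}\sgn(\pi)\,T_\pi .
\]
This is the orthogonal projection onto the functions that are antisymmetric in the positions $S$. Put
\[
J_i={\bf1}_{\{V_i\le y_{new}\}},\qquad q=\frac1n\sum_{i=1}^nJ_i .
\]
Exchanging $Z_i$ and $Z_N$ leaves $\hat\mu_{-i}$ unchanged and exchanges the two residuals that $J_i$ compares. Hence $J_i+T_iJ_i\ge1$ for every learner.

The first lemma replaces the tournament count by an eigenvalue bound, in the manner of Hoffman's bound for independent sets.

\medskip\noindent{\bf Lemma A1:} \emph{Let $f:\mathfrak S_N\to[0,1]$ have mean $\bar f$. For every integer $2\le h\le n$,}
\[
2\,\EE(fq)\ \ge\ \bar f^{\,2}-\frac{h-1}{n}\bar f(1-\bar f)-\sum_{S\subset[n],\,|S|=h}\|A_Sf\|^2 .
\]

\noindent{\bf Proof of Lemma A1.} The function $fT_if$ is nonnegative, at most $f$, and invariant under $T_i$. Thus $2\EE(fJ_i)\ge\EE\{(fT_if)(J_i+T_iJ_i)\}\ge\EE(fT_if)$. With $X=\sum_{i=1}^nT_i$ and $f_0=f-\bar f$, this gives
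\begin{equation}\label{eq:quad}
2n\,\EE(fq)\ge\langle f,Xf\rangle=n\bar f^{\,2}+\langle f_0,Xf_0\rangle .
\end{equation}

We use two classical facts, both proved in \cite{OV}; for the second, see also \cite{FOW}.
\begin{itemize}
\item \emph{Branching rule.} The irreducible representation of $\mathfrak S_m$ with Young diagram $\lambda$ restricts to $\mathfrak S_{m-1}$ as the direct sum of the irreducibles $\mu$ obtained by removing one box from $\lambda$. In particular, its dimension is the number of standard tableaux of shape $\lambda$.
\item \emph{Jucys--Murphy formula.} For $m=N$, the operator $X$ acts on the summand $\mu$ as a scalar, equal to the column number minus the row number of the removed box.
\end{itemize}
Decompose the functions on $\mathfrak S_N$ orthogonally into such summands. If $\mu$ has $\rho$ rows, the removed box lies in row at most $\rho+1$. So $X\ge-\rho\ge-n$ on that summand.

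The operator $Y=\sum_{|S|=h}A_S$ is positive semidefinite and is central in the group algebra of $\mathfrak S_n$. It therefore acts on $\mu$ as a scalar. Taking traces, this scalar is $\binom nh d_\mu/\dim\mu$, where $d_\mu$ is the multiplicity in $\mu$ of the sign representation of $\mathfrak S_h$.

Suppose $\rho\ge h$. By the branching rule, $d_\mu$ counts the standard tableaux of shape $\mu$ whose first column begins with $1,\ldots,h$. Any standard tableau of shape $\mu$ is determined by the set of its first $h$ entries in that column, together with the relative order of its other entries. Hence $\dim\mu\le\binom nh d_\mu$, and the scalar is at least one.

Considering the cases $\rho<h$ and $\rho\ge h$, we obtain the operator inequality $X\ge-(h-1)I-nY$. Insert it in \eqref{eq:quad}, and use $\|f_0\|^2\le\bar f(1-\bar f)$ and $A_Sf_0=A_Sf$. \qed

\medskip
The second lemma says that the sign of a permutation is almost uncorrelated with any product of functions of separate blocks. Inequality \eqref{eq:wedge} in its proof is of the kind studied for fermionic density matrices \cite{Y}. We prove the form that we need.

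\medskip\noindent{\bf Lemma A2:} \emph{Let $k=Bg$, where $g$ is a positive integer and $B$ is a power of two. For any $\phi_1,\ldots,\phi_B:[k]^g\to[0,1]$,}
\[
\bigg|\frac1{k!}\sum_{\pi\in\mathfrak S_k}\sgn(\pi)\prod_{t=1}^B\phi_t\big(\pi(tg-g+1),\ldots,\pi(tg)\big)\bigg|^2\le\Big(\frac{e^2}{\sqrt B}\Big)^k .
\]

\noindent{\bf Proof of Lemma A2.} In this proof, norms and inner products use counting measure. For a real function $\psi$ on $[k]^d$, let $A\psi$ be its antisymmetrization, that is, its signed average over all permutations of its arguments. Put $\nu(\psi)=d!\,\|A\psi\|^2$. We claim that, for any two such functions,
\begin{equation}\label{eq:wedge}
\nu(\psi\otimes\phi)\le2^d\,\nu(\psi)\,\nu(\phi).
\end{equation}
Since $A(\psi\otimes\phi)=A(A\psi\otimes A\phi)$, we may take $\psi$ and $\phi$ antisymmetric and of norm one.

For a $d$-subset $U$ of $[2d]$, permute the arguments of $\psi\otimes\phi$ so that $\psi$ occupies $U$, and multiply by the sign of that permutation. By antisymmetry, the resulting unit vector $v_U$ depends only on $U$. The average of the $v_U$ is $A(\psi\otimes\phi)$. Let $G_{UU'}=\langle v_U,v_{U'}\rangle$ be their Gram matrix.

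If $|U\setminus U'|=j$, then $v_{U'}$ is obtained from $v_U$ by exchanging $j$ pairs of arguments and multiplying by $(-1)^j$. With $x,x'$ ranging over $[k]^j$ and $u,u'$ over $[k]^{d-j}$, it follows that
\[
(-1)^jG_{UU'}=\sum_{x,x',u,u'}\psi(x,u)\phi(x',u')\psi(x',u)\phi(x,u')
=\sum_{u,u'}\Big\{\sum_x\psi(x,u)\phi(x,u')\Big\}^2\ge0 .
\]
Let $M_{UU'}=(-1)^{|U\setminus U'|}=\mathrm i^{|U\triangle U'|}$, where $\mathrm i^2=-1$. The real symmetric matrix $M$ is a principal submatrix of the $2d$-th tensor power of $\big(\begin{smallmatrix}1&\mathrm i\\ \mathrm i&1\end{smallmatrix}\big)$. That $2\times2$ matrix is $\sqrt2$ times a unitary matrix, so $M$ has operator norm at most $2^d$. Since $G$ is positive semidefinite,
\[
\binom{2d}{d}^2\|A(\psi\otimes\phi)\|^2=\sum_{U,U'}G_{UU'}\le\sum_{U,U'}|G_{UU'}|=\operatorname{tr}(MG)\le2^d\binom{2d}{d}.
\]
This is \eqref{eq:wedge}.

Now apply \eqref{eq:wedge} along a binary tree to $\Phi=\phi_1\otimes\cdots\otimes\phi_B$. Each of the $\log_2B$ levels contributes a factor $2^{k/2}$, and $\nu(\phi_t)\le g!\,k^g\le(gk)^g$. Thus $\nu(\Phi)\le B^{k/2}(gk)^k$.

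Let $\Omega$ be the function on $[k]^k$ that equals $\sgn$ on permutations and zero elsewhere. It is antisymmetric and $\|\Omega\|^2=k!$. Hence $\langle\Omega,\Phi\rangle^2=\langle\Omega,A\Phi\rangle^2\le\nu(\Phi)$. Divide by $(k!)^2\ge(k/e)^{2k}$ and use $g=k/B$. \qed

\medskip\noindent{\bf Proof of Proposition 2.} \emph{Step 1: parameters.} Set
\[
\tau=240\Big(\frac b{\alpha n}\log\frac{en}b\Big)^{1/3}.
\]
We will bound the miscoverage by $2\alpha+16\tau$, so we may assume $\tau\le1/3$. Put
\[
a=\max(\alpha/2,\tau)\le1/2,\qquad L=\lceil32\log(1/\tau)/a\rceil .
\]
Since $\tau\ge(b/n)^{1/3}$, we have $L\le66\log(en/b)/\alpha$. Choose a power of two $B$ with $(16e^3/\tau)^2\le B<2(16e^3/\tau)^2$. As $240^3\ge66\cdot512e^6$,
\[
\frac{\tau n}{B}\ge\frac{\tau^3n}{512e^6}\ge bL\ge1 .
\]
Let $g=\lceil\tau n/B\rceil$, $k=Bg$ and $h=k+L$. Then
\begin{equation}\label{eq:par}
bLB\le k,\qquad \tau n\le k\le h\le k(1+1/B)\le3\tau n\le n .
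\end{equation}

\emph{Step 2: a smoothed indicator.} The first event in \eqref{eq:miss} implies $q\le\alpha/2\le a$. For $I=(i_1,\ldots,i_L)\in[n]^L$, let $F_I$ be the indicator that $J_{i_1}+\cdots+J_{i_L}\le3aL/2$. Let $f$ be the average of $F_I$ over all $I$. Then $f$ is the probability that a binomial$(L,q)$ variable is at most $3aL/2$.

Chernoff's bounds give $1-f\le e^{-aL/10}\le\tau^2$ when $q\le a$, and $f\le e^{-aL/16}\le\tau^2$ when $q\ge2a$. Checking these two ranges and the range between them, we get
\begin{equation}\label{eq:point}
a\,{\bf1}_{\{q\le a\}}\le(2a-q)f+\tau^2 .
\end{equation}

\emph{Step 3: the antisymmetric part of $f$ is small.} We use the rectangle decomposition of communication complexity \cite{KN}. Fix $I$ and a set $S\subset[n]$ of size $h$. Choose $S'\subset S$ of size $k$ containing none of $i_1,\ldots,i_L$. Divide $[n]$ into $B$ intervals, each containing $g$ elements of $S'$.

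Fix $\sigma$, and consider the arrangements $\sigma\pi$ for $\pi\in\mathfrak S(S')$. They share the same test point, the same $Z_{i_1},\ldots,Z_{i_L}$ and the same multisets $E_{i_1},\ldots,E_{i_L}$. For each of the $L$ fits and each pass, record the register at the end of each interval. There are at most $2^{bLB}\le2^k$ possible records, and the record determines $F_I(\sigma\pi)$.

A given record occurs exactly when every interval, in every fit and pass, carries the prescribed incoming content to the recorded outgoing content. The condition on one interval involves only the $g$ values of $\pi$ in that interval. So $F_I(\sigma\pi)$ is a sum of at most $2^k$ products of the form in Lemma A2, where the factors are set to zero on tuples with repeated entries. Thus, for every $\sigma$,
\[
|A_{S'}F_I(\sigma)|^2\le(4e^2/\sqrt B)^k .
\]
Since $A_S=A_SA_{S'}$, the same bound holds for $\|A_SF_I\|^2$. By convexity, it holds for $\|A_Sf\|^2$.

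By \eqref{eq:par} and $(e/\tau)^{1/B}\le B^{1/B}\le2$, we have $\binom nh\le(e/\tau)^h\le(2e/\tau)^k$. As $k\ge B\ge\tau^{-2}$,
\[
\sum_{|S|=h}\|A_Sf\|^2\le\Big(\frac{8e^3}{\tau\sqrt B}\Big)^k\le2^{-k}\le\tau^2 .
\]

\emph{Step 4: conclusion.} Lemma A1 now gives $2\EE(fq)\ge\bar f^{\,2}-3\tau\bar f-\tau^2$. Taking expectations in \eqref{eq:point},
\[
a\,\PP(q\le a)\le\Big(2a+\frac{3\tau}2\Big)\bar f-\frac{\bar f^{\,2}}2+\frac{3\tau^2}2
\le\frac12\Big(2a+\frac{3\tau}2\Big)^2+\frac{3\tau^2}2 .
\]
Since $\tau\le a$, this yields $\PP(q\le a)\le2a+6\tau\le\alpha+8\tau$. Adding the two tails gives $2\alpha+16\tau$. \qed

\medskip\noindent{\bf Proof of the bound in Example 3.} Let $f$ be the indicator of the first event in \eqref{eq:miss}. Exchanging two observations within a batch only permutes the $V_i$, so it preserves $f$. Every set $S$ of $K+1$ positions contains two positions from one batch, and hence $A_Sf=0$. Lemma A1 with $h=K+1$ gives $2(\ell-1)\bar f\ge n\bar f^{\,2}-K\bar f(1-\bar f)$. Thus $\bar f\le(2\ell-2+K)/(n+K)$, and we add the two tails. \qed

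\subsection*{S.3 \, Proof of Proposition 3}

Let $\X=(u,\xi)$ be uniform on $[0,1)^2$ and let $y=0$. Ties among the $u_j$ have probability zero; if one occurs in its input, the algorithm returns the zero function. For distinct numbers, write $\sgn(u_1,\ldots,u_m)=\prod_{j<l}\sign(u_l-u_j)$. The construction combines this sign with a modular sum. Modular sums were used in a similar way in \cite{BB} to coordinate leave-one-out fits.

\medskip\noindent{\bf The learner.} Fix $2\le m\le n$ and $0<c\le1/2$. Define
\[
\Theta=\sum_{j=m+1}^n\xi_j+\frac{1-\sgn(u_1,\ldots,u_m)}4\pmod 1,\qquad
\chi={\bf1}_{\{0\le\Theta<c\}}-{\bf1}_{\{1/2\le\Theta<1/2+c\}} .
\]
Let $\chi_i(\X)$ be the value of $\chi$ when $\X_i$ is replaced by $\X$. Put $\omega(u)=\sgn(u_1,\ldots,u_m,u)$. For $i\le m$, put
\[
\rho_i=(-1)^{m-i}\sgn(u_1,\ldots,u_{i-1},u_{i+1},\ldots,u_m).
\]
Set $\hat\mu_{-i}(\X)=-\chi_i(\X)\,w_i(u)$, where
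\[
w_i(u)=\begin{cases}
2-\rho_iu,& i\le m,\\
2+(-1)^iu,& i>m,\ \omega(u)=1,\\
4,& i>m,\ \omega(u)\ne1 .
\end{cases}
\]
This function does not involve $Z_i$, and $w_i>0$.

One pass computes the fit. The register stores which members of $E_i$ have appeared so far in positions at most $m$, together with the sign of their arrangement. The final content, $i$ and $E_i$ determine $\hat\mu_{-i}$. At most $2\sum_{j\le m}\binom{n-1}j$ states are needed. This number is always at most $2^n$, and it is at most $2^{1+nH(\gamma)}$ if $m\le\gamma n$ with $\gamma<1/2$.

\medskip\noindent{\bf The event of miscoverage.} Let ${\cal E}=\{\chi\ne0,\ \omega(u_{new})=1\}$. Under $\hat\mu_{-i}$, the residual of $Z_i$ is $\chi w_i(u_i)$ and the residual of the test point is $\chi_i(\X_{new})w_i(u_{new})$. On ${\cal E}$, let $D$ be the number of indices $i$ such that
\begin{equation}\label{eq:bad}
\chi_i(\X_{new})=\chi\quad\text{and}\quad w_i(u_{new})\ge w_i(u_i).
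\end{equation}
Then $D$ is the first count in \eqref{eq:miss} if $\chi=1$, and the second if $\chi=-1$. So the interval misses on ${\cal E}\cap\{D<\ell\}$.

We claim that no $i\le m$ satisfies \eqref{eq:bad} on ${\cal E}$. Let $Q_i(u)=\prod_{j\le m,\,j\ne i}\sign(u-u_j)$. With $u$ in position $i$, the first $m$ values have sign $\rho_iQ_i(u)$. Changing this sign shifts $\Theta$ by $1/2$ and turns $\chi$ into $-\chi$. Thus $\chi_i(\X_{new})=\chi\ne0$ forces $Q_i(u_{new})=Q_i(u_i)$. In that case,
\[
1=\omega(u_{new})=\rho_iQ_i(u_i)\,Q_i(u_{new})\sign(u_{new}-u_i)=\rho_i\sign(u_{new}-u_i).
\]
Hence $w_i(u_{new})<w_i(u_i)$, which proves the claim.

\medskip\noindent{\bf Proof of (a).} Take $m=n$ and $c=1/2$. Then $\chi\ne0$ almost surely, so $\PP({\cal E})=1/2$. By the claim, $D=0$ on ${\cal E}$, and the interval misses there whenever $\ell\ge1$. Here $\hat\mu_{-i}(\X)=-\rho_iQ_i(u)(2-\rho_iu)$, which depends only on the leave-one-out list and the parity of $i$.

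\medskip\noindent{\bf Proof of (b).} Take $m=\lfloor\gamma n\rfloor$, with $n$ large. Because of the term $\xi_n$, the variable $\Theta$ is uniform and independent of $(\X_1,\ldots,\X_{n-1},\X_{new})$. Hence $\PP({\cal E})=2c\cdot\frac12=c$.

Condition on $(\Theta,\X_1,\ldots,\X_m,\X_{new})$, which determines ${\cal E}$. The points $\X_{m+1},\ldots,\X_{n-1}$ remain IID uniform. On ${\cal E}$, an index $m<i<n$ satisfies \eqref{eq:bad} exactly when
\begin{itemize}
\item $\Theta-\xi_i+\xi_{new}$ (mod 1) lies in the same one of the two arcs defining $\chi$ as $\Theta$ does, and
\item $\omega(u_i)=1$ and $(-1)^i(u_{new}-u_i)\ge0$.
\end{itemize}
These events are conditionally independent over $i$. Their probabilities for two consecutive indices add up to $c\Lambda$, where $\Lambda$ is the length of $\{u\in[0,1):\omega(u)=1\}$.

The function $\omega$ changes sign at each of $u_1,\ldots,u_m$. So $\Lambda$ is the sum of either the odd-numbered or the even-numbered spacings of these points. Both sums have beta distributions with mean tending to $1/2$ and variance tending to zero. Therefore $\Lambda\to1/2$ in probability.

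The index $n$ changes $D$ by at most one. By Chebyshev's inequality,
\[
{\bf1}_{\cal E}\,\Big|\frac Dn-\frac{(1-\gamma)c}4\Big|\to0\quad\text{in probability}.
\]
Finally, $(1-\gamma)c/4<\alpha/2=\lim\ell/n$. Thus $\PP({\cal E}\cap\{D<\ell\})\to c$, which proves (b). \qed

\end{document}
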